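\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bM}{\mathsf{M}}
\newcommand{\bH}{\mathsf{H}}
\newcommand{\bP}{\mathsf{P}}
\newcommand{\bD}{\mathsf{D}}
\newcommand{\bPi}{\mathsf{\Pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}

\title{Unsupervised Risk Estimation with Fewer Examples than Classes}
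\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the risk of a $k$-class model can be estimated from an unlabeled sample in which almost none of the classes occur. We work in the three-view setting of Steinhardt and Liang, where existing guarantees require at least $k$ examples. For well-conditioned problems and any fixed accuracy $\eps$, their optimistic risk can be estimated from $O(k^{1-c})$ examples for some $c>0$. Given a seed model with a margin, the sample complexity of estimating the risk is $\Theta(Tk^{1-1/T}+\eps^{-2})$ with $T=\Theta(\log(1/\eps))$, uniformly in $k$ and $\eps$. The same number of examples suffices for unsupervised logistic regression. Our estimators run in polynomial time and use the usual third-order moments without decomposing them.
\end{abstract}

\section{Introduction}

Must we see every class before we can evaluate a model? With labels the answer is no: $O(\eps^{-2})$ examples determine the risk to accuracy $\eps$, whatever the number of classes $k$. Without labels, \citet{SL} showed that the risk can still be estimated if the input has three views that are independent given the label. Their method recovers three $k\times k$ matrices by tensor decomposition and reads the risk off them. It uses $\poly(k)/\eps^2$ examples, and they report roughly cubic growth in practice. The matrices have one column per class, so recovering them requires seeing the classes. But the risk is one number, and in tasks such as entity linking the label set can be far larger than the test set. We ask how the cost of that one number depends on $k$.

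Here is a special case of the answer. Take three conditionally independent classifiers on $k$ equally likely classes, each with precision and recall at least $0.9$ on every class. Their confusion matrices are otherwise arbitrary. The number of unlabeled examples needed to estimate their total error rate to accuracy $\eps$ is
\begin{equation}\label{eq:rate}
\Theta\big(T\,k^{1-1/T}+\eps^{-2}\big),\qquad T=\Theta(\log(1/\eps)),
\end{equation}
where the constant in $T$ may differ between the upper and lower bounds. For fixed $\eps$ this is polynomially smaller than $k$. The two costs also add rather than multiply: for $\eps\le(k\log k)^{-1/2}$, the bound is the supervised rate $O(\eps^{-2})$.

For intuition, suppose that the classes come in pairs, and that within a pair each classifier swaps the two labels with probability $(1-\sqrt s)/2$. The parameter $s$ varies from pair to pair, and we want the average of $\sqrt s$. Two classifiers agree with probability $(1+s)/2$, so $t$ examples from the same pair give an unbiased estimate of any polynomial of degree $t$ in $s$. Such coincidences begin to occur at about $tk^{1-1/t}$ examples. Away from $s=0$, degree $t\approx\log(1/\eps)$ is needed to approximate the square root.

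This picture gives the lower bound. An upper bound has to cope with much more. The confusion matrices can be dense, real-valued predictions need never coincide, and the correspondence between latent classes and labels is the solution of an assignment problem whose weights are mostly unknown. Our approach is to approximate the final answer, including the value of the assignment, by a polynomial in the moments whose degree does not depend on $k$.

Section~\ref{sec:framework} gives the framework and the general sublinear bound. Section~\ref{sec:seed} gives an algorithm attaining \eqref{eq:rate}, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:learning} treats learning. Full proofs are in the appendix.

\paragraph{Related Work.}
Estimating error rates from agreement goes back to \citet{DS}, and unsupervised risk estimation was formulated by \citet{Donmez}. Guarantees for multi-view models \citep{AHK,Zhang,Jaffe,SL} proceed by estimating class-specific parameters. Recent minimax results \citep{Tang} concern the whole joint law of the views. We know of no guarantee for the risk with $o(k)$ examples, and no lower bound for it in terms of $k$.

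In other settings it is well known that a functional can cost less than the distribution \citep{VV,WY}. The closest precedent is \citet{KV}. They estimate the noise variance in well-conditioned $d$-dimensional linear regression from about $d^{1-1/\log(1/\eps)}$ labeled examples, and prove a corresponding lower bound. We borrow their idea of replacing a matrix inverse by a polynomial that has an unbiased estimator. Our target is defined through a tensor decomposition and an assignment problem, and the main work is to obtain such polynomials for it and control their variance.

We also use the matrix pencil underlying the method of moments \citep{AHK}, contour integrals for generalized eigenproblems \citep{SS}, and the principle that matchings in bounded-degree graphs can be approximated locally \citep{KMW,NO}. Matching size has been estimated from randomly sampled edges \citep{MMPS,KMNT}; in our graph, one endpoint of every edge is latent. The lower bounds use the standard method of priors with matching moments \citep{RRSS,CL,WY}.

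\section{Framework and Sublinear Estimation}\label{sec:framework}

Let $(x,y)\sim p^*$ with $y\in[k]=\{1,\dots,k\}$ and $k\ge2$, and put $\pi_j=p^*(y=j)$. We observe $m$ independent copies of $x$. The model under evaluation is fixed, so we write its loss as $L(x,y)$ and its risk as $R=\E[L(x,y)]$. To \emph{estimate to accuracy $\eps$} means to be within $\eps$ with probability at least $2/3$; taking medians raises this to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$. We use the assumption of \citet{SL}, with a normalization.

\begin{assumption}[3-view]\label{ass:view}
The components of $x=(x_1,x_2,x_3)$ are independent given $y$, and $L(x,y)=A(x)-\sum_{v=1}^3f_v(x_v,y)$ for known functions with $\Var A(x)\le1$ and $\E[f_v(x_v,i)^2\mid y=j]\le1$ for all $v,i,j$.
\end{assumption}

Given score vectors $h_v=h_v(x_v)\in\R^k$, define $(M_v)_{ij}=\E[h_{v,i}\mid y=j]$. For the \emph{loss vectors} $h_v=(f_v(x_v,i))_{i=1}^k$, these are the conditional risk matrices of \citet{SL}. To isolate the role of $k$, we hold the conditioning of the problem fixed.

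\begin{definition}
For $\kappa\ge1$, the scores are \emph{$\kappa$-regular} if, for all $v$ and $j$,
\begin{gather}
\|h_v\|_2\le1,\qquad \sigma_k(M_v)\ge1/\kappa,\qquad \pi_j\ge1/(\kappa k),\tag{R1}\\
\E[h_vh_v^\top]\preceq(\kappa/k)I.\tag{R2}
\end{gather}
\end{definition}

Condition (R1) controls the three parameters $\tau,\lambda,\pi_{\min}$ in the bound of \citet{SL}. Condition (R2) says that no direction carries much more than its share of the second moment. We will see that it cannot be dropped.

\begin{example}[Error rates]\label{ex:hard}
Let $h_v$ be the indicator vector of the label predicted from view $v$, and let $A=3$. Then $L$ is the sum of three $0/1$ losses and $M_v$ is a confusion matrix. Condition (R2) says that no label is predicted with probability above $\kappa/k$. If $\pi$ is uniform and all precisions and recalls are at least $\frac12+\gamma$, then Gershgorin's theorem for $M_v+M_v^\top$ gives regularity with $\kappa=\max\{2,1/(2\gamma)\}$.
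\end{example}

\begin{example}[Brier score]
Let the $h_v$ be probability vectors with average $\bar h$. The loss $\frac32\|\bar h-e_y\|_2^2$ satisfies Assumption~\ref{ass:view} with loss vectors $h_v$. Since $h_vh_v^\top\preceq\diag(h_v)$, condition (R2) holds whenever $\E[h_{v,i}]\le\kappa/k$ for all $i$.
\end{example}

Renaming the classes does not change the law of $x$. Without further information, the target is therefore the \emph{optimistic risk} of \citet{SL}, $\tilde R=\min_\sigma\E[L(x,\sigma(y))]$, where $\sigma$ ranges over permutations of $[k]$. With $\Pi=k\diag(\pi)$ and the $M_v$ of the loss vectors,
\begin{equation}\label{eq:opt}
\tilde R=\E[A(x)]-\frac{\OPT}{k},\qquad \OPT=\max_\sigma\sum_{j}w_{\sigma(j),j},\qquad w=(M_1+M_2+M_3)\Pi .
\end{equation}

\begin{theorem}\label{thm:general}
For every $\kappa\ge1$ and $\eps\in(0,1)$ there are $c,C>0$ with the following property. For every $k$, if Assumption~\ref{ass:view} holds and the loss vectors are $\kappa$-regular, then $\tilde R$ can be estimated to accuracy $\eps$ from $Ck^{1-c}$ unlabeled examples, in time $Ck^3$.
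\end{theorem}

The matrices $M_v$ may be dense, signed and far from diagonal, and the model may be poor. All but a fraction $Ck^{-c}$ of the classes are missing from the sample, so neither the matrices nor the best permutation can be recovered in general.

\paragraph{Proof outline.}
The second moments give access to changes of basis between the views. The third moment gives access to \emph{entrywise} multiplication in the unknown basis of classes. Together they let us approximate the normalized trace of any expression built from $w$ by matrix and entrywise products, using a polynomial of bounded degree in the moments. A bounded number of gradient steps on a smoothed dual of \eqref{eq:opt} can be approximated by such an expression. We then evaluate each moment on a fresh batch of $n$ examples. The empirical moments are far from their means, but one example makes only a rank-one change to the data matrices. This bounds the variance of the normalized trace by $k^{-1}(k\log(2k)/n)^{O(1)}$, which is small already for $n=k^{1-c}$. See Appendix~\ref{app:general}.

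\section{Estimation Algorithm with a Seed Model}\label{sec:seed}

The exponent $c$ in Theorem~\ref{thm:general} is very small. We can determine the rate when a seed model identifies the classes. Our condition is a per-view margin, which is stronger than the seed assumption of \citet{SL}.

\begin{assumption}[Seed with a margin]\label{ass:seed}
We are given $\kappa$-regular scores $h_v$ with nonnegative entries, and numbers $b,\gamma>0$, such that $(M_v)_{ii}\ge b+\gamma$ and $(M_v)_{ij}\le b-\gamma$ for all $v$ and $i\ne j$.
\end{assumption}

The classifiers at the end of Example~\ref{ex:hard} satisfy this with $b=\frac12$; a smaller $b$ allows seeds that are usually wrong. The seed need not be the model under evaluation, and we impose no regularity or margin on the loss.

\begin{theorem}\label{thm:seed}
Suppose that Assumptions~\ref{ass:view} and~\ref{ass:seed} hold. There is $C=C(\kappa,\gamma)$ such that, for all $k\ge2$ and $\eps\le\frac12$, the risk $R$ can be estimated to accuracy $\eps$ in polynomial time from
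\begin{equation}\label{eq:upper}
m\le C\big(Tk^{1-1/T}+\eps^{-2}\big)\ \text{unlabeled examples, where } T=C\log(1/\eps).
\end{equation}
More generally, let $f(x_v,i)\in\R^d$ satisfy $\E[\|f(x_v,i)\|_2^2\mid y=j]\le1$ for all $i,j$. For any $d$, the same number of examples yields $\hat r$ with $\E\|\hat r-\E[f(x_v,y)]\|_2^2\le\eps^2$.
\end{theorem}

\paragraph{Proof outline.}
By symmetry take $v=1$, and let $r=\E[f(x_1,y)]$. Let $D_i$ be the diagonal matrix holding row $i$ of $M_3$, and let $F_i\in\R^{d\times k}$ have columns $\E[f(x_1,i)\mid y=j]$. For $z\in\mathbf C$, conditional independence gives
\begin{equation}\label{eq:moments}
\begin{aligned}
S_i&:=k\,\E[(z-h_{3,i})h_1h_2^\top]=M_1\Pi(zI-D_i)M_2^\top,\\
g_i&:=k\,\E[h_{3,i}h_1]=M_1\Pi D_i\mathbf 1,\\
u_i&:=k\,\E[h_{3,i}f(x_1,i)h_2^\top]=F_iD_i\Pi M_2^\top .
\end{aligned}
\end{equation}
The unknown matrices $M_1$ and $M_2$ cancel in
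\[
r(z):=\frac1k\sum_iu_iS_i^{-1}g_i=\sum_{i,j}\pi_j\,\frac{(M_3)_{ij}^2}{z-(M_3)_{ij}}\,F_ie_j .
\]
The circle $\Gamma=\{z:|z-1|=1-b\}$ encloses the diagonal entries of $M_3$, and excludes the other entries and $0$. Taking residues gives an exact formula:
\begin{equation}\label{eq:contour}
r=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{r(z)}{z^2}\,dz .
\end{equation}
Algorithm~\ref{alg} applies $t=O(\log(1/\eps))$ stochastic gradient steps to the $k$ linear systems $S_iX_i=g_i$. With batches of size $n\ll k$, the mean squared error of the iterates can grow like $(Ck/n)^{2t}$. Their expectations still converge geometrically, however, and we show that averaging over $i$ divides the variance by $n$. Balancing these effects gives $n\approx k^{1-1/(2t+1)}$. Appendix~\ref{app:seed} sets the parameters and gives the proof.

\begin{algorithm}[t]
\caption{Estimating $\E[f(x_1,y)]$. Each $\hat\E$ is an average over a fresh unlabeled batch.}\label{alg}
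\begin{algorithmic}[1]
\State \textbf{Input}: step size $\eta$ and batch sizes $n_1,\dots,n_t,N$.
\State $X_i^{(0)}\gets0$ for $i\in[k]$. Store all iterates as polynomials in $z$ and $\bar z$.
\For{$s=1,\dots,t$}
\State On one batch of size $n_s$, for all $i$: $Y_i^{(s)}\gets k\,\hat\E\big[h_1\big(h_{3,i}-(z-h_{3,i})h_2^\top X_i^{(s-1)}\big)\big]$.
\State On another of size $n_s$, for all $i$: $X_i^{(s)}\gets X_i^{(s-1)}+\eta k\,\hat\E\big[h_2(\bar z-h_{3,i})h_1^\top Y_i^{(s)}\big]$.
\EndFor
\State On a batch of size $N$: $\hat r(z)\gets\hat\E\big[\sum_ih_{3,i}f(x_1,i)h_2^\top X_i^{(t)}\big]$.
\State \textbf{Output}: the real part of $\frac1{2\pi\mathrm i}\oint_\Gamma z^{-2}\hat r(z)\,dz$.
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds}\label{sec:lower}

All of our lower bounds hold for the sum of three $0/1$ losses, with the scores of Example~\ref{ex:hard}.

\begin{theorem}\label{thm:lower}
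There are absolute constants $c,\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For every $k\ge2$, estimating $R$ to accuracy $\eps$ requires $m\ge c(Tk^{1-1/T}+\eps^{-2})$, where $T=c\log(1/\eps)$. This holds even if $\pi$ is uniform and each $M_v$ is doubly stochastic with diagonal at least $0.9$.
\item[(b)] For $k\ge100/\eps^2$, estimating $\tilde R$ to accuracy $\eps$ on $4$-regular instances requires $m\ge ck^{1-\eps/c}$.
\item[(c)] Suppose that (R2) is dropped. For every $\alpha\in(0,1)$ and all large even $k$, neither $R$ nor $\tilde R$ can be estimated to accuracy $\eps_0$ from $k^\alpha$ examples. This holds even under (R1) with $\kappa=2$ and with all $(M_v)_{ii}\ge0.9$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Part (a) and Theorem~\ref{thm:seed} establish \eqref{eq:rate}. Part (b) shows the value of a margin: without one, the saving in the exponent falls from order $1/\log(1/\eps)$ to $O(\eps)$. Part (c) shows that (R1) alone permits no polynomial saving, because a few frequent classes can mask the coincidences among all the others. The proofs are in Appendix~\ref{app:lower}.

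\section{Consequences for Learning}\label{sec:learning}

Consider logistic regression with $p_\theta(y\mid x)\propto\exp(\theta^\top\sum_v\phi_v(x_v,y))$ and $\|\phi_v\|_2\le B$, and let $A(\theta;x)$ be the log-normalizer. As \citet{SL} observe, the expected log loss is $R(\theta)=\E[A(\theta;x)]-\theta^\top\bar\phi$, so labels enter only through $\bar\phi=\sum_v\E[\phi_v(x_v,y)]$. We combine their reduction with Theorem~\ref{thm:seed}.

\begin{corollary}
Suppose that the views are independent given $y$ and that Assumption~\ref{ass:seed} holds. For any radius $D$, a number of unlabeled examples as in \eqref{eq:upper} suffices to compute $\hat\theta$ with
$\E[R(\hat\theta)]\le\min_{\|\theta\|_2\le D}R(\theta)+12BD\eps$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:seed} gives $\hat\phi$ with $\E\|\hat\phi-\bar\phi\|_2\le3B\eps$. After a projection, $\|\hat\phi\|_2\le3B$. Run averaged projected stochastic gradient descent on the convex function $\E[A(\theta;x)]-\theta^\top\hat\phi$, using $\lceil\eps^{-2}\rceil$ fresh examples. The stochastic gradients have norm at most $6B$, so the expected suboptimality is at most $6BD\eps$. Replacing $\hat\phi$ by $\bar\phi$ adds at most $2D\|\hat\phi-\bar\phi\|_2$.
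\end{proof}

Thus a model whose features are shared across classes can be trained, without labels, on a sample that omits most of the classes.

\section{Discussion}

For well-conditioned three-view problems, the risk is polynomially cheaper to estimate than the conditional risk matrices. With a seed margin, the price of missing labels is the additive term $Tk^{1-1/T}$. These results concern rates. We have not optimized the dependence on $\kappa$ and $\gamma$ or tested the estimators on data, and the constants in our proofs are large. Two questions remain.

\textbf{Open question.} What is the best exponent in Theorem~\ref{thm:general}? We have shown only that it is positive and $O(\eps)$. Is it polynomial in $\eps$?

\textbf{Open question.} How does the exponent in \eqref{eq:rate} improve with more than three views?

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

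\paragraph{Preliminaries.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for the entrywise product. Since $X\circ Y$ is a submatrix of $X\otimes Y$, we have the first inequality below; the second follows by duality:
\begin{equation}\label{eq:schur}
\|X\circ Y\|\le\|X\|\|Y\|,\qquad\|X\circ Y\|_*\le\|X\|_*\|Y\| .
\end{equation}
Put $N_v=M_v\Pi^{1/2}$. Jensen's inequality and (R2) give $N_vN_v^\top\preceq\kappa I$. Together with (R1), this yields
\begin{equation}\label{eq:norms}
\kappa^{-3/2}\le\sigma_k(N_v)\le\|N_v\|\le\kappa^{1/2},\quad \kappa^{-1}I\preceq\Pi\preceq\kappa^3I,\quad\|M_v\|\le\kappa,\quad\|M_v\Pi\|\le\kappa^2 .
\end{equation}

We use $2k\times2k$ matrices indexed by the $k$ labels followed by the $k$ latent classes. Let $\bM_v=I_k\oplus M_v$, $\bPi=I_k\oplus\Pi$, and $\bP_{uv}=\bM_u\bPi\bM_v^\top$ for $u\ne v$. Define
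\[
X\star Y=\bM_3\bPi\big[(\bM_1^\top X\bM_1)\circ(\bM_2^\top Y\bM_2)\big]\bPi\bM_3^\top,\qquad E=\begin{pmatrix}0&I_k\\0&0\end{pmatrix}.
\]
A \emph{formula} is a finite expression, not depending on $k$, built from $I$, $E$ and the $\bP_{uv}$ by real linear combinations, transposes, matrix products and $\star$.

We regard each matrix as a function of the instance. The word \emph{uniform} refers to the supremum of the operator norm over all $\kappa$-regular instances, for all $k$. Every formula is uniformly bounded, by \eqref{eq:schur} and \eqref{eq:norms}. Let $\cC$ be the set of uniform limits of formulas. By continuity, it is closed under the same operations.

\paragraph{Estimating traces.}

\begin{lemma}\label{lem:trace}
For $F\in\cC$ and $\eps>0$ there are $c,C>0$, independent of $k$, such that $\frac1k\tr F$ can be estimated within $\eps$ with probability $5/6$ from $Ck^{1-c}$ examples, in time $Ck^3$.
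\end{lemma}

\begin{proof}
Since $\frac1k|\tr F|\le2\|F\|$, we may assume that $F$ is a formula. Constants below depend on $F$ and $\kappa$. For a batch of $n\le k$ examples, let $H_v\in\R^{k\times n}$ have the scores as columns. Put $\bH_v=I_k\oplus H_v$ and $\bD=I_k\oplus\frac knI_n$. Form $\hat F$ by the replacements
\[
\bP_{uv}\ \to\ \bH_u\bD\bH_v^\top,\qquad
X\star Y\ \to\ \bH_3\bD\big[(\bH_1^\top X\bH_1')\circ(\bH_2^\top Y\bH_2')\big]\bD\bH_3'^\top .
\]
Primes denote a second batch, and every occurrence in the expression uses fresh batches.

The first replacement has mean $\bP_{uv}$. The second equals $\hat J(X\otimes Y)\hat J'^\top$, where
\[
\hat J=\sum_a\bD_{aa}(\bH_3e_a)(\bH_1e_a\otimes\bH_2e_a)^\top,\qquad
J:=\E\hat J=\sum_a\bPi_{aa}(\bM_3e_a)(\bM_1e_a\otimes\bM_2e_a)^\top
\]
by conditional independence. Since $J(X\otimes Y)J^\top=X\star Y$, induction on the expression gives $\E\hat F=F$.

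Now resample one example. This changes at most three of the matrices $\bH_v$, each by at most $2$ in nuclear norm. Let $\Xi\ge1$ be the largest norm of $\bD$ and of any $\bH_v$, before or after the change. The bounds \eqref{eq:schur} also hold for matrix products. By induction, there is $a\ge1$ such that every subexpression has norm at most $C\Xi^a$ and changes by at most $C\Xi^a$ in nuclear norm. Thus $\tr\hat F$ changes by at most $C\Xi^a$.

The matrix $H_vH_v^\top$ is a sum of independent positive semidefinite matrices of norm at most $1$, and its mean has norm at most $\kappa$. For such sums, the matrix Chernoff bound \citep[Theorem~1.1]{Tropp} gives $\Pr(\|H_vH_v^\top\|\ge u)\le k(e\kappa/u)^u$ for $u\ge e\kappa$. Hence $\E\,\Xi^{2a}\le C(k\log(2k)/n)^{2a}$. There are at most $Cn$ examples, so the Efron--Stein inequality gives
\[
\Var\Big(\frac1k\tr\hat F\Big)\le\frac{Cn}{k^2}\Big(\frac{k\log(2k)}n\Big)^{2a}.
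\]
For $n=\lceil k^{1-1/(4a)}\rceil$ this is at most $Ck^{-1/2}\log^{2a}(2k)$, which is bounded in $k$. Average $O(\eps^{-2})$ independent copies and apply Chebyshev's inequality.
\end{proof}

\paragraph{Computing in the latent basis.}
Let $\cK=\{Z:\bM_1^{-\top}Z\bM_1^{-1}\in\cC\}$. This is a linear space of uniformly bounded functions, closed under transposes and uniform limits.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(i)] $\cK$ is closed under matrix and entrywise products. It contains $I$ and $W=\left(\begin{smallmatrix}0&w\\w^\top&0\end{smallmatrix}\right)$.
\item[(ii)] For $Z\in\cK$ there is $F\in\cC$ with $\tr F=\tr Z$.
\item[(iii)] Let $Z\in\cK$ and let $\psi:\R\to\R$ be continuous. If $\psi$ vanishes near $0$, then the entrywise image $\psi[Z]$ is in $\cK$. If $Z$ is diagonal, then $\diag(\psi(Z_{aa}))\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of $\bP=\bP_{uv}$ lie in $[\kappa^{-3},\kappa]$. Therefore the series $\bP^{-1}=\kappa^{-2}\sum_{s\ge0}(I-\kappa^{-2}\bP^\top\bP)^s\bP^\top$ converges uniformly, and $\bP^{-1}\in\cC$.

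Consider the six matrices $\bM_v^{-\top}$ and $\bM_v\bPi$, for $v=1,2,3$. The relations $\bP_{uv}\bM_v^{-\top}=\bM_u\bPi$, $u\neq v$, connect all six. Hence $V'V^{-1}\in\cC$ for any two of them, $V$ and $V'$. It follows that $Z\in\cK$ if and only if $VZV'^\top\in\cC$ for one, or equivalently every, choice of $V,V'$ among the six.

For $Z,Z'\in\cK$, the identities
\begin{align*}
(\bM_1^{-\top}Z\bM_1^{-1})\star(\bM_2^{-\top}Z'\bM_2^{-1})&=\bM_3\bPi\,(Z\circ Z')\,\bPi\bM_3^\top,\\
(\bM_1^{-\top}Z\bM_1^{-1})(\bM_1\bPi Z'\bM_1^{-1})&=\bM_1^{-\top}(Z\bPi Z')\bM_1^{-1}
\end{align*}
now show that $Z\circ Z'$ and $Z\bPi Z'$ belong to $\cK$. Also $\bPi^{-1}\in\cK$, because $\bM_1^{-\top}\bPi^{-1}(\bM_1\bPi)^\top=I$. Thus $\bPi^{-2}=\bPi^{-1}\circ\bPi^{-1}\in\cK$, and $ZZ'=(Z\bPi\bPi^{-2})\bPi Z'\in\cK$.

The spectrum of $\bPi^{-1}$ lies in $[\kappa^{-3},\kappa]$. By the Weierstrass theorem, $I$ and $\bPi$ are uniform limits of polynomials in $\bPi^{-1}$ without constant term, so both are in $\cK$. The matrix $Z_v=\left(\begin{smallmatrix}0&M_v\\0&0\end{smallmatrix}\right)$ is in $\cK$ because $\bM_v^{-\top}Z_v\bM_v^{-1}=E$. Hence $W=\sum_v(Z_v\bPi+\bPi Z_v^\top)\in\cK$, proving (i).

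For (ii), take $F=\bM_1\bPi(\bPi^{-1}Z)\bM_1^{-1}$.

For (iii), the diagonal case is the Weierstrass theorem. In the other case, let $B$ be a uniform bound on $\|Z\|$. Choose a polynomial $q$ within $\delta$ of the continuous function $\psi(s)/s^2$ on $[-B,B]$. The matrix with entries $Z_{ab}^2q(Z_{ab})$ is in $\cK$, and differs from $\psi[Z]$ by at most $\delta Z_{ab}^2$ in entry $(a,b)$. All absolute row and column sums of the difference are at most $\delta B^2$, and hence so is its operator norm. Let $\delta\to0$.
\end{proof}

\paragraph{The assignment problem.}
Put $\Lambda=3\kappa^2$, so that $\|W\|\le\Lambda$.

\begin{lemma}\label{lem:matching}
For $\delta\in(0,1)$ there is $Z\in\cK$ such that $|\tr Z-\OPT|\le2\delta k+\Lambda$ on every $\kappa$-regular instance.
\end{lemma}

\begin{proof}
Let $\nu$ be the largest weight of a partial matching between labels and classes. Complete an optimal one uniformly at random. If $l\geq1$ rows were unmatched, the expected added weight is $1/l$ times the sum of an $l\times l$ submatrix of $w$, which is at least $-\Lambda$. Thus $\nu-\Lambda\le\OPT\le\nu$.

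For $p\in\R_{\ge0}^{2k}$, define
\[
X(p)_{ab}=(W_{ab}-\delta-p_a-p_b)_+,\qquad\Phi(p)=\sum_ap_a+\frac1{4\delta}\sum_{a,b}X(p)_{ab}^2 .
\]
This is the Lagrangian dual function for maximizing $\sum_e[(w_e-\delta)x_e-\frac\delta2x_e^2]$ over fractional matchings $x$. Strong duality and integrality of the bipartite matching polytope give $\nu-\frac32\delta k\le\min\Phi\le\nu$.

There is a minimizer $p^\star\in[0,\Lambda]^{2k}$. Only pairs with $W_{ab}>\delta$ contribute to $\Phi$, and each row has at most $\Lambda^2/\delta^2$ of these. So $\nabla\Phi$ is Lipschitz with constant $\beta=2\Lambda^2/\delta^3$. Let $p^{(0)}=0$ and $p^{(s+1)}=(p^{(s)}-\beta^{-1}\nabla\Phi(p^{(s)}))_+$. The standard bound for projected gradient descent \citep[Theorem~3.1]{BT} is
\[
\Phi(p^{(s)})-\min\Phi\le\beta\|p^\star\|^2/(2s)\le\beta\Lambda^2k/s .
\]
After $s=\lceil\beta\Lambda^2/\delta\rceil$ steps, a number independent of $k$, we have $|\Phi(p^{(s)})-\OPT|\le2\delta k+\Lambda$.

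It remains to carry out these steps in $\cK$. Let $\chi:\R\to[0,1]$ be continuous, zero on $(-\infty,\delta/2]$ and one on $[\delta,\infty)$. Put $Y=\chi[W]\in\cK$ and $\psi(u)=(u-\delta)_+$. For $p\ge0$ and $P=\diag(p)$,
\[
X(p)=\psi[W-PY-YP],\qquad\diag(\nabla\Phi(p))=I-\delta^{-1}I\circ(X(p)Y).
\]
Indeed, $Y_{ab}=1$ where $W_{ab}\ge\delta$, and both sides of the first identity vanish elsewhere. By Lemma~\ref{lem:algebra} and induction, $\diag(p^{(s)})$ and $X(p^{(s)})$ are in $\cK$. Take $Z=\diag(p^{(s)})+X(p^{(s)})^2/(4\delta)$, whose trace is $\Phi(p^{(s)})$.
\end{proof}

\paragraph{Conclusion.}
Let $\delta=\eps/9$. If $k\ge\Lambda/\delta$, Lemma~\ref{lem:matching} gives $|\tr Z-\OPT|/k\le\eps/3$. By Lemmas~\ref{lem:algebra}(ii) and~\ref{lem:trace}, we can estimate $\frac1k\tr Z$ within $\eps/3$ with probability $5/6$. A sample mean of $O(\eps^{-2})$ examples does the same for $\E[A]$. Now apply \eqref{eq:opt}.

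If $k<\Lambda/\delta$, use Theorem~1 of \citet{SL}. It recovers the $M_v$ and $\pi$, up to a common permutation, to any accuracy $\eps'$ from $\poly(k,\kappa)/\eps'^2$ examples. For bounded $k$, this determines $\tilde R$ to accuracy $\eps$ at a cost depending only on $\kappa$ and $\eps$. \qed

\section{Proof of Theorem~\ref{thm:seed}}\label{app:seed}

It suffices to prove the statement about $f$. Applying it to $f_1,f_2,f_3$, averaging $A$, and rescaling $\eps$ then gives the statement about $R$. Constants depend only on $\kappa$ and $\gamma$. The bounds \eqref{eq:norms} hold for the seed scores.

\paragraph{The population iteration.}
Fix $z\in\Gamma$. Set $D_0=0$, and write $S_i=N_1(zI-D_i)N_2^\top$ for $i=0,\dots,k$. Assumption~\ref{ass:seed} forces $\gamma\le b\le1-\gamma$, so every diagonal entry of $zI-D_i$ has modulus in $[\gamma,2]$. The singular values of $S_i$ therefore lie in $[\gamma\kappa^{-3},2\kappa]$. With
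\[
\eta=\frac1{4\kappa^2},\qquad\rho=1-\frac{\gamma^2}{4\kappa^8},\qquad B_i=I-\eta S_i^*S_i,
\]
we have $0\preceq B_i\preceq\rho I$. The next lemma bounds a sum of $k$ terms by a quantity independent of $k$. It is the reason that averaging over $i$ reduces the variance.

\begin{lemma}\label{lem:bessel}
Let $l\ge0$, and let either $K_i=B_i^l$ for all $i$, or $K_i=B_i^lS_i^*$ for all $i$. For every $a\in\mathbf C^k$,
\[
\Big(\sum_{i=1}^k\|u_iK_ia\|^2\Big)^{1/2}\le C(l+1)\rho^l\|a\| .
\]
\end{lemma}

\begin{proof}
The columns of $F_i$ have norm at most $1$, and $M_3$ is nonnegative. So \eqref{eq:moments} gives $\|u_ia\|\le\sum_j(M_3)_{ij}|(\Pi M_2^\top a)_j|$. By \eqref{eq:norms},
\begin{equation}\label{eq:base}
\sum_i\|u_ia\|^2\le\kappa^6\|a\|^2,\qquad\text{and in particular }\|u_i\|\le\kappa^3 .
\end{equation}
The columns of $M_3$ have norm at most $1$, so $\sum_iD_i^2\preceq I$. Since $S_i-S_0=-N_1D_iN_2^\top$, we get
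\begin{equation}\label{eq:local}
\sum_i\|\Delta_ia\|^2\le C\|a\|^2
\end{equation}
for $\Delta_i=S_i-S_0$ and for $\Delta_i=(S_i-S_0)^*$. It then also holds for $\Delta_i=B_i-B_0=-\eta[S_i^*(S_i-S_0)+(S_i-S_0)^*S_0]$. Now write
\[
u_iB_i^la=u_iB_0^la+\sum_{j=0}^{l-1}u_iB_i^{l-1-j}(B_i-B_0)B_0^ja .
\]
In the $\ell^2$ norm over $i$, the first term is at most $C\rho^l\|a\|$ by \eqref{eq:base}. Each other term is at most $C\rho^{l-1}\|a\|$ by \eqref{eq:local} and $\|u_i\|\le C$. This proves the first case. For the second, split $S_i^*a=S_0^*a+(S_i-S_0)^*a$. Apply the first case to the first part, and \eqref{eq:local} with $\|u_iB_i^l\|\le C\rho^l$ to the second.
\end{proof}

\paragraph{Growth of the iterates.}
For a matrix $X$ with columns $X_1,\dots,X_k$, put $|X|^2=\frac1k\|X\|_F^2$ and $U(X)=\frac1k\sum_iu_iX_i$. Let $\cS,\cS^*,\cB$ act on column $i$ by $S_i,S_i^*,B_i$. The matrix $G=N_1N_3^\top$ has columns $g_i$. With $X^\star=\cS^{-1}G$, we have $r(z)=U(X^\star)$, $|X^\star|\le C$ and $\|U(X)\|\le C|X|$. For fixed $X$, condition (R2) gives
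\begin{equation}\label{eq:R2}
\E\sum_i|h_v^\top X_i|^2\le\kappa|X|^2 .
\end{equation}
Take $n_s=\max\{n,\lceil\rho^{t-s}N\rceil\}$, with $n\le N$ to be chosen. Define the noise terms
\[
\xi_s=Y^{(s)}-(G-\cS X^{(s-1)}),\qquad\xi_s'=\eta^{-1}(X^{(s)}-X^{(s-1)})-\cS^*Y^{(s)} .
\]
Then $\xi_1,\xi_1',\xi_2,\dots$ are martingale differences, and
\begin{equation}\label{eq:recursion}
X^{(s)}-X^\star=\cB(X^{(s-1)}-X^\star)+\eta(\cS^*\xi_s+\xi_s').
\end{equation}
Given the earlier batches, each noise term is a centered average of $n_s$ independent rank-one matrices $k\,a\,c^\top$ with $\|a\|\le1$. For $\xi_s$ we have $a=h_1$ and $c_i=h_{3,i}-(z-h_{3,i})h_2^\top X_i^{(s-1)}$. For $\xi_s'$ we have $a=h_2$ and $c_i=(\bar z-h_{3,i})h_1^\top Y_i^{(s)}$.

Let $V_s$ and $V_s'$ be the unconditional values of $\E\|c\|^2$ in the two cases. Put $q=k/n$ and $e_s=\E|X^{(s)}-X^\star|^2$. Since $|kac^\top|^2\le k\|c\|^2$, we have $\E|\xi_s|^2\le qV_s$ and $\E|\xi_s'|^2\le qV_s'$. By \eqref{eq:R2},
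\[
V_s\le C(1+e_{s-1}),\qquad V_s'\le C\,\E|Y^{(s)}|^2\le C(1+q)(1+e_{s-1}).
\]
Orthogonality of the terms in \eqref{eq:recursion} now gives
\[
e_s\le\rho^2e_{s-1}+C_0q(1+q)(1+e_{s-1}).
\]
If $C_0q(1+q)\le(1-\rho^2)/2$, then $e_s\le\max\{e_0,1\}$ for all $s$. Otherwise $q$ is bounded below by a constant, and $1+e_s\le(C_1q)^2(1+e_{s-1})$ for a suitable constant $C_1\ge1$. With $Q=\max\{1,C_1q\}$, both cases give
\begin{equation}\label{eq:growth}
V_s,\ V_s',\ \E|X^{(t)}|^2\le CQ^{2t}\qquad(1\le s\le t).
\end{equation}

\paragraph{Error of the output.}
Unrolling \eqref{eq:recursion},
\[
U(X^{(t)})-r(z)=-U(\cB^tX^\star)+\eta\sum_{s=1}^t\big[U(\cB^{t-s}\cS^*\xi_s)+U(\cB^{t-s}\xi_s')\big].
\]
The terms are orthogonal in $L^2$. The maps $U\cB^l$ and $U\cB^l\cS^*$ send $kac^\top$ to $\sum_ic_iu_iK_ia$. By Cauchy--Schwarz and Lemma~\ref{lem:bessel}, this has norm at most $C(l+1)\rho^l\|c\|$. Hence
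\[
\E\|U(X^{(t)})-r(z)\|^2\le C\rho^{2t}+C\sum_{s=1}^t(t-s+1)^2\rho^{2(t-s)}\frac{V_s+V_s'}{n_s}\le C\Big(\rho^{2t}+\frac{Q^{2t}}N\Big).
\]
For the last batch, fix $X$ and condition on $(y,x_2,x_3)$. Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:R2} give
\[
\E\Big\|\sum_ih_{3,i}f(x_1,i)h_2^\top X_i\Big\|^2\le\E\Big(\sum_ih_{3,i}|h_2^\top X_i|\Big)^2\le\kappa|X|^2 .
\]
The vector on the left has mean $U(X)$, so $\E\|\hat r(z)-U(X^{(t)})\|^2\le CQ^{2t}/N$ by \eqref{eq:growth}. These bounds are uniform over $z\in\Gamma$, where $|z|\ge\gamma$. By \eqref{eq:contour} and Minkowski's integral inequality,
\[
\E\|\hat r-r\|^2\le C\big(\rho^{2t}+Q^{2t}/N\big).
\]

\paragraph{Choice of parameters.}
Take
\[
t=\Big\lceil\frac{\log(1/\eps)}{\log(1/\rho)}\Big\rceil,\qquad n=\big\lceil C_1\rho^{-1}k^{1-1/(2t+1)}\big\rceil,\qquad N=\max\{n,\lceil\eps^{-2}\rceil\}.
\]
Either $Q=1$, or $Q^{2t}\le\rho^{2t}k^{2t/(2t+1)}\le\eps^2n$. In both cases the mean squared error is at most $C\eps^2$. The number of examples is
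\[
N+2\sum_sn_s\le C\big(tk^{1-1/(2t+1)}+\eps^{-2}\big).
\]
Since $Tk^{1-1/T}$ increases with $T$, rescaling $\eps$ gives \eqref{eq:upper}.

Finally, $\hat r(z)$ has degree at most $2t$ in $(z,\bar z)$, and $\bar z=1+(1-b)^2/(z-1)$ on $\Gamma$. The integral in Algorithm~\ref{alg} is thus a single residue at $z=1$, computable with $\poly(m,k,d)$ arithmetic operations. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Paired classes.}
Group the classes into $K=\lfloor k/2\rfloor$ pairs. A leftover class is always predicted correctly. The view $x_v$ is just the predicted label. Within a pair with parameters $(d_1,d_2,d_3)$, the two classes are equally likely, and view $v$ reports the true class with probability $(1+d_v)/2$ and its partner otherwise. Each example reveals its pair. Coding the reports as $o\in\{\pm1\}^3$, their law within the pair is
\[
Q(o)=\tfrac18\big(1+d_1d_2o_1o_2+d_1d_3o_1o_3+d_2d_3o_2o_3\big).
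\]
The matrices $M_v$ are block diagonal and doubly stochastic, with singular values $1$ and $|d_v|$ in each block. The optimistic risk within a pair is $(3-|d_1+d_2+d_3|)/2$, because keeping or swapping each pair attains every column maximum of $\sum_vM_v$. It equals the risk when the $d_v$ are positive.

We use one-parameter families in which $Q=Q_s$ is affine in $s$, and write $r(s)\in[0,3]$ for the optimistic risk of a pair. In (a) and (b), $\pi$ is uniform. Then $\E[h_vh_v^\top]=I/k$ and $\tilde R=\frac2k\sum_{a\le K}r(s_a)$.

\begin{lemma}\label{lem:priors}
Let $t\geq1$. Suppose that probability measures $\nu_0,\nu_1$ have equal moments of all orders below $t$, that $|\int r\,d(\nu_0-\nu_1)|>6\eps$, and that $k\eps^2\ge100$. Then estimating $\tilde R$ to accuracy $\eps$ requires $m>tk^{1-1/t}/20$.
\end{lemma}

\begin{proof}
Under hypothesis $e\in\{0,1\}$, draw the $s_a$ independently from $\nu_e$. Since $2K/k\ge2/3$, the two means of $\tilde R$ differ by more than $4\eps$. Its variance is at most $4.5/k$, so it is within $\eps$ of its mean with probability at least $0.955$. An accurate estimator therefore gives a test with both error probabilities at most $\frac13+0.045$. The two laws of the sample must then be at total variation distance more than $0.24$.

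The sequence of pairs has the same law under both hypotheses. Given this sequence, the reports from different pairs are independent, and a pair seen $N$ times contributes the law $\int Q_s^{\otimes N}d\nu_e$. This does not depend on $e$ when $N<t$. So the distance is at most the probability that some pair is seen at least $t$ times. If $m\le tk^{1-1/t}/20$, this is at most
\[
K\binom mt\Big(\frac2k\Big)^t\le\frac k2\Big(\frac{2\mathrm em}{tk}\Big)^t\le\frac12\Big(\frac{\mathrm e}{10}\Big)^t<0.14 .\qedhere
\]
\end{proof}

\paragraph{Part (a).}
Take $d_1=d_2=d_3=\sqrt s$ with $s\in[0.64,1]$. Then $R=\tilde R$ and $r(s)=\frac32(1-\sqrt s)$. For $0\le l\le t$, put mass $2^{1-t}\binom tl$ at $0.64+0.36\,l/t$, assigning even $l$ to $\nu_0$ and odd $l$ to $\nu_1$. The difference of these probability measures is a $t$th finite difference, so their moments below order $t$ agree. The $t$th derivative of $\sqrt s$ has absolute value at least $t!/4^t$ on $(0,1]$. By the mean value theorem for finite differences,
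\begin{equation}\label{eq:gap}
\Big|\int r\,d(\nu_0-\nu_1)\Big|\ge\frac32\,2^{1-t}\Big(\frac{0.36}t\Big)^t\frac{t!}{4^t}\ge3\cdot61^{-t}.
\end{equation}
Take $t=\lfloor\log_{61}(1/(3\eps))\rfloor$. For $k\eps^2\ge100$, Lemma~\ref{lem:priors} gives the first term of the bound.

For the second term, give all pairs the same parameter, either $0.7$ or $0.7+6\eps$. The risks differ by at least $3\eps$, and the Kullback--Leibler divergence per example is $O(\eps^2)$. Hence $m\ge c\eps^{-2}$ for every $k$.

It remains to obtain the first term when $k\eps^2<100$. In this case $m\ge c'k\log k$. For large $k$ this follows by applying the first bound at the weaker accuracy $10/\sqrt k$, and for bounded $k$ it follows from the second bound. Since $\log u\le u$, we have $k\log(1/\eps^2)\le k\log k+\eps^{-2}$. Thus $m$ is at least a constant times $k\log(1/\eps)$, which dominates $Tk^{1-1/T}$.

\paragraph{Part (b).}
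Take $(d_1,d_2,d_3)=(\frac14,\frac14,s-\frac12)$ with $|s|\le\frac14$. These instances are $4$-regular, $Q_s$ is affine in $s$, and $r(s)=(3-|s|)/2$. We use the following consequence of Bernstein's theorem on approximating $|s|$ \citep[Lemma~1]{CL}. There is $c_0>0$ such that, for every $t$, some two probability measures on $[-1,1]$ have equal moments below order $t$ and expectations of $|s|$ differing by at least $c_0/t$. Rescaled to $[-\frac14,\frac14]$, they separate $r$ by $c_0/(8t)$. Apply Lemma~\ref{lem:priors} with $t=\lfloor c_0/(50\eps)\rfloor$.

\paragraph{Part (c).}
Use the family of part (a), with the priors $\nu_0,\nu_1$ for $t=2$. They have equal means, and by \eqref{eq:gap} they separate $r$ by some $g\ge3/61^2$. We now give the pairs random weights.

Fix an integer $p\ge1$ with $(1-\alpha)(p+2)>1$. For $B>1$, let
\[
\zeta=\delta_1-\sum_{l=1}^pc_l\delta_{lB},\qquad\text{where }\sum_{l=1}^pc_ll^j=B^{-j}\text{ for }j=2,\dots,p+1 .
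\]
This Vandermonde system has a solution with $c_l=O_p(B^{-2})$, and $\int\mu^jd\zeta(\mu)=0$ for $2\le j\le p+1$. Fix $B$ so large that $\int\mu\,d\zeta\ge0.9$ and $\int\mu\,d|\zeta|\le1.1$. Write $\|\zeta\|\ge1$ for the total mass of $|\zeta|$.

Under hypothesis $e$, independently for each pair, draw $\mu\sim|\zeta|/\|\zeta\|$. Then draw $s\sim\nu_e$ if $\zeta(\{\mu\})>0$, and $s\sim\nu_{1-e}$ otherwise. Give pair $a$ probability $\mu_a/\sum_{a'}\mu_{a'}$. We have $\mu\ge1$ and $\E\mu\le1.1$. So, with probability tending to one, all $\pi_j\ge1/(2k)$ and (R1) holds with $\kappa=2$. By the law of large numbers, $R=\tilde R$ converges in probability to $\E[\mu r(s)]/\E\mu$. The two limits differ by
\[
g\,\frac{\int\mu\,d\zeta}{\int\mu\,d|\zeta|}\ge0.8g,
\]
which exceeds $2\eps_0$ if $\eps_0\le10^{-4}$.

Let each pair independently produce $\mathrm{Poisson}(\lambda\mu_a)$ examples, with $\lambda=4k^{\alpha-1}$. The total is at least $k^\alpha$ with probability tending to one. Given the parameters and the total, the shuffled examples are independent draws from the instance. It therefore suffices to show that the hypotheses are indistinguishable in this experiment.

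A pair produces the list $o^1,\dots,o^N$ with probability
\[
\sum_{j\ge0}\frac{(-1)^j\lambda^{N+j}}{N!\,j!}\,\E\Big[\mu^{N+j}\prod_{l=1}^NQ_s(o^l)\Big].
\]
Between the hypotheses, the expectation changes by
\[
\frac1{\|\zeta\|}\int\mu^{N+j}d\zeta\cdot\int\prod_{l=1}^NQ_s(o^l)\,d(\nu_0-\nu_1).
\]
The second factor vanishes if $N\le1$, and the first vanishes if $2\le N+j\le p+1$. So only terms with $N+j\ge p+2$ remain. Summing over lists and using $\mu\le pB$, the total variation distance for one pair is at most $\sum_{l\ge p+2}(2\lambda pB)^l/l!=O(\lambda^{p+2})$. Over all pairs it is $O(k\lambda^{p+2})=o(1)$. An estimator of accuracy $\eps_0$ would give a test with both error probabilities at most $\frac13+o(1)$, a contradiction. \qed

\end{document}
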